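# A Short Proof of Cox's Convergence Rates for Multivariate Smoothing Splines, with a Correction for Very Smooth Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function $g$ on a smooth bounded domain in $\mathbb R^d$ is observed at $n$ fixed knots, with uncorrelated errors of mean zero and common variance. Cox (1982) stated that the smoothing spline of order $m$ satisfies the Sobolev norm bound
$$E\|g_{n\lambda}-g\|_p^2=O\big(\lambda^{(q-p)/m}+n^{-1}\lambda^{-(2p+d)/2m}\big)$$
as $\lambda\to0$. He assumed that $m>3d/2$, that $p<2m-3d/2$, and that $g$ has smoothness $q$ (natural boundary conditions included) with $\max(d,p)<q\le 2m+p$. The knots were to lie within Kolmogorov distance $o(\lambda^{5d/4m})$ of a distribution with smooth positive density.

We give a short proof for all $q\le 2m+3d/2$, and show that the statement is false for every larger $q$ in its range. For those $q$ the same proof gives the bound under a stronger condition on the knots, whose exponent is best possible. The proof needs only $m\ge d$ and $p\le 2m-d$. It applies one integration by parts inequality twice, and uses no Green's function estimates, eigenvalue asymptotics or perturbation series.

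AMS Subject Classifications: Primary 62G05; Secondary 62G08, 41A15, 41A25.

Key Words: Smoothing spline, derivative estimation, rates of convergence, discrepancy, saturation.

## SIGNIFICANCE AND EXPLANATION

The error of a smoothing spline comes from the smoothing, from the noise, and from the use of finitely many knots in place of a continuum. The first contribution has an explicit formula. The other two can be bounded by a single elementary inequality. This shortens the proof of Cox's rates. It also shows that, for high derivatives of very smooth functions, a slight unevenness of the knots can be the largest source of error.

## 1. Introduction

Consider observations
$$z_k=g(t_k)+\varepsilon_k,\qquad 1\le k\le n,$$
of an unknown real function $g$ on a domain $\Omega\subset\mathbb R^d$. The knots $t_k\in\Omega$ are nonrandom and may change with $n$. We write $\|\cdot\|_j$ for the usual norm of the Sobolev space $W_2^j=W_2^j(\Omega)$. For an integer $m>d/2$ and fixed weights $c_\alpha>0$, put
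$$(u,v)_m=\sum_{|\alpha|=m}c_\alpha\int_\Omega D^\alpha u\,D^\alpha v\,dx,\qquad |u|_m^2=(u,u)_m .$$

**Definition 1.1.** For $\lambda>0$, the smoothing spline $g_{n\lambda}$ is the minimizer over $u\in W_2^m$ of
$$n^{-1}\sum_{k=1}^n\big(z_k-u(t_k)\big)^2+\lambda|u|_m^2 .$$

Let $F_n$ be the empirical distribution function of the knots, let $F$ be a fixed distribution function, and set $d_n=\sup_{\mathbb R^d}|F_n-F|$. We identify measures with their distribution functions. The following assumptions are those of Cox [2], except that $\Omega$ need not be simply connected.

**Assumption 1.** The $\varepsilon_k$ are uncorrelated, with mean $0$ and variance $\sigma^2<\infty$.

**Assumption 2.** $\lambda\in[\lambda_n,\Lambda_n]$, where $\Lambda_n\to0$ and $d_n\lambda_n^{-5d/4m}\to0$.

**Assumption 3.** $F$ is carried by $\Omega$, with a density $f\in C^\infty(\bar\Omega)$ such that $0<\kappa_1\le f\le\kappa_2<\infty$.

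**Assumption 4.** $\Omega$ is a bounded domain with $C^\infty$ boundary.

The smoothness of $g$ is measured in the spaces $N_m^q$ of Section 2. They are defined through the eigenfunctions of the penalty, and $N_m^m=W_2^m$. The main theorem of [2], Theorem 5.1 there, asserts that
$$E\|g_{n\lambda}-g\|_p^2=O\big(\lambda^{(q-p)/m}+n^{-1}\lambda^{-(2p+d)/2m}\big)\tag{1.1}$$
uniformly in $\lambda\in[\lambda_n,\Lambda_n]$. Its hypotheses are Assumptions 1–4, $g\in N_m^q$, and
$$m>3d/2,\qquad 0\le p<2m-3d/2,\qquad \max(d,p)<q\le 2m+p,\tag{1.2}$$
with $p$ an integer. Our Theorem 4.1 has the following consequence.

**Corollary 1.2.** *Let Assumptions 1–4 hold, let $p$ be an integer, and let $g\in N_m^q$, where*
$$m\ge d,\qquad 0\le p\le 2m-d,\qquad \max(d,p)\le q\le 2m+p.\tag{1.3}$$

(i) *If $q\le 2m+3d/2$, then (1.1) holds uniformly in $\lambda\in[\lambda_n,\Lambda_n]$.*

(ii) *If $q>2m+3d/2$, the same is true provided that*
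$$d_n=O\big(\lambda_n^{(q-2m+d)/2m}\big).\tag{1.4}$$

**Remarks 1.3.** (i) The range (1.3) contains (1.2). Condition (1.4) is absent from [2], but it cannot be omitted: Proposition 5.1 gives a counterexample to (1.1) for every choice of parameters in case (ii). Thus we prove Cox's theorem for all $d,m,p,q$ for which it is true, and correct it for the others. Our comments concern the report [2]; we have not compared it with the journal version [3].

(ii) The proof in [2] expands the spline in a perturbation series about a Green's function. The terms are estimated by means of eigenvalue asymptotics and a description of $N_m^q$ as a Besov space with boundary conditions. Cox [4] later gave an abstract theory in a scale of Hilbert norms, based on eigenvalue growth and a bound for the difference between the discrete and continuous quadratic forms. We take from these papers the spectral norms, the comparison with a continuous problem, and the use of integration by parts against $F_n-F$.

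(iii) The shortest related argument we know, and the closest to ours, is that of Eggermont and LaRiccia [5, Sections 2, 4 and 5] for $d=1$ and random knots. They use norms scaled by the bandwidth, a quadrature inequality in those norms, and a pointwise bound which controls the noise. We borrow all three ideas. Their energy argument tests the normal equation against the error itself, and corresponds to $q=m$, $p\le m$. Kalogridis [8] also bounds the variance through a scaled pointwise inequality rather than through eigenvalues.

(iv) Other results overlap with (1.1) under different hypotheses. Utreras [13] treats quasi-uniform knots and $g\in W_2^m$, with derivatives of order at most $m$, and needs only $m>d/2$. Fischer and Steinwart [6] treat kernel ridge regression with random knots, in a range corresponding to $p\le m$, $q\le 2m$.

Here is the plan of the proof. In suitably scaled norms, the operator of the continuous problem is an isometry from smoothness $2m-d$ to smoothness $-d$. It is therefore enough to bound the right side of the normal equation in the one norm of order $-d$. Lemma 3.1, applied to $F_n-F$, shows that the discretization term can be absorbed into the left side. The same lemma, applied to a point mass, bounds the noise. Rough functions ($q<m$), smooth functions ($q>m$) and high derivatives ($p>m$) are all covered by the resulting inequality (4.3).

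## 2. Function Spaces

From now on Assumptions 3 and 4 hold, $m\ge d$, $0<\lambda\le1$, and
$$h=\lambda^{1/2m}.$$
In Sections 2–4, constants $C$ and $K$ depend only on $\Omega$, $m$, the $c_\alpha$, $\kappa_1$ and $\kappa_2$. We use the following textbook facts, which also underlie [2].

**(A)** (Adams [1]; Stein [12, Chapter VI].) There is a linear extension operator $T$ which is bounded from $W_2^j(\Omega)$ to $W_2^j(\mathbb R^d)$ for every integer $j\ge0$. For $j>d/2$, both spaces embed continuously in the bounded continuous functions. The embedding $W_2^m\subset L_2(\Omega)$ is compact, and $(\|u\|_0^2+|u|_m^2)^{1/2}$ is equivalent to $\|u\|_m$.

**(B)** (Elliptic regularity; Lions and Magenes [10, Chapter 2], Nečas [11, Chapter 4].) If $u\in W_2^m$ and $w\in L_2(\Omega)$ satisfy $(u,v)_m=\int_\Omega wv\,dx$ for all $v\in W_2^m$, then $u\in W_2^{2m}$ and $\|u\|_{2m}\le C(\|w\|_0+\|u\|_0)$.

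By (A) and the spectral theorem for compact operators, there are numbers $0\le\gamma_\nu\to\infty$ and an orthonormal basis $\{\phi_\nu\}$ of $L_2(F)$ such that
$$(\phi_\nu,v)_m=\gamma_\nu\int\phi_\nu v\,dF\qquad\text{for all }v\in W_2^m.\tag{2.1}$$
The linear span $\Phi$ of the $\phi_\nu$ is a dense subspace of $W_2^m$. Write $u_\nu=\int u\phi_\nu\,dF$, and define
$$\|u\|_{N_m^s}^2=\sum_\nu(1+\gamma_\nu)^{s/m}u_\nu^2,\qquad [u]_s^2=\sum_\nu(1+\lambda\gamma_\nu)^{s/m}u_\nu^2 .$$
For $s\ge0$, $N_m^s$ consists of the $u\in L_2(F)$ for which these equivalent norms are finite. Both norms increase with $s$. By (2.1), $N_m^m=W_2^m$, and on this space
$$\int uv\,dF+\lambda(u,v)_m=\sum_\nu(1+\lambda\gamma_\nu)u_\nu v_\nu.\tag{2.2}$$
We also use $[w]_s$ for an arbitrary real sequence $w=(w_\nu)$ and any real $s$. Duality of weighted $\ell_2$ spaces gives
$$[w]_{-d}=\sup\Big\{\sum_\nu w_\nu v_\nu:\ v\in\Phi,\ [v]_d\le1\Big\}.\tag{2.3}$$

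**Remark 2.1.** Equation (2.1) is the weak eigenvalue problem, with natural boundary conditions, for $f^{-1}L$, where $L=(-1)^m\sum_{|\alpha|=m}c_\alpha D^{2\alpha}$. As in [2], the $N_m^s$ are the domains of the powers of this operator. We take coefficients in $L_2(F)$ because the operator is symmetric there. In [2] the penalty is written with $c_\alpha=1$, while the operator $L=(-\Delta)^m$ used there belongs to $c_\alpha=m!/\alpha!$. Our weights cover both readings.

We need only one inclusion between the two families of spaces. Its proof is the standard $K$-method of interpolation, written out.

**Lemma 2.2.** *For each integer $0\le j\le 2m$ we have $N_m^j\subset W_2^j$, and*
$$\|u\|_j\le C\|u\|_{N_m^j}\le Ch^{-j}[u]_j .$$

*Proof.* The second inequality holds because $\lambda(1+\gamma_\nu)\le1+\lambda\gamma_\nu$. By completeness it suffices to prove the first for $u\in\Phi$. For $j=0$ it follows from $f\ge\kappa_1$. For $j=2m$ it follows from (2.1) and (B), with $w=f\sum\gamma_\nu u_\nu\phi_\nu$.

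Let $0<j<2m$. Given $s>0$, write $u=u'+u''$, where $u'$ contains the terms $u_\nu\phi_\nu$ with $s(1+\gamma_\nu)^2\le1$. Plancherel's theorem, (A) and the two cases just proved give
$$\int_{\mathbb R^d}\min\{1,s(1+|y|^2)^{2m}\}\,|\widehat{Tu}(y)|^2dy\le C\big(s\|u'\|_{2m}^2+\|u''\|_0^2\big)\le C\sum_\nu\min\{1,s(1+\gamma_\nu)^2\}\,u_\nu^2 .$$
Integrate against $s^{-1-\theta}ds$ with $\theta=j/2m$. Since $\int_0^\infty\min\{1,sx\}s^{-1-\theta}ds=x^\theta/(\theta(1-\theta))$, we obtain
$$\int_{\mathbb R^d}(1+|y|^2)^j|\widehat{Tu}(y)|^2dy\le C\|u\|_{N_m^j}^2 .$$
The left side dominates a constant multiple of $\|u\|_j^2$. ∎

## 3. The Quadrature Inequality

For a finite signed measure $\mu$ on $\Omega$, let $M(x)=\mu\{t:t\le x\}$, the order being coordinatewise, and put $|\mu|_*=\sup_{\mathbb R^d}|M|$. The next lemma is an inequality of Koksma–Hlawka type [7]. It refines Lemma 4.2(i) of [2] by using the fact that the two factors carry only $d$ derivatives between them.

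**Lemma 3.1.** *There is a constant $K$ such that, for all such $\mu$ and all $u,v\in N_m^d$,*
$$\Big|\int uv\,d\mu\Big|\le Kh^{-d}\,|\mu|_*\,[u]_d\,[v]_d .$$

*Proof.* Let $\mathbf 1=(1,\dots,1)$. For $U,V\in C_0^\infty(\mathbb R^d)$ we have $(UV)(t)=(-1)^d\int_{x\ge t}D^{\mathbf 1}(UV)\,dx$. By Fubini's theorem, the product rule and Cauchy–Schwarz,
$$\Big|\int UV\,d\mu\Big|=\Big|\int_{\mathbb R^d}M\,D^{\mathbf 1}(UV)\,dx\Big|\le|\mu|_*\sum_{\beta\le\mathbf 1}\|D^\beta U\|_{L_2(\mathbb R^d)}\|D^{\mathbf 1-\beta}V\|_{L_2(\mathbb R^d)} .$$
This extends by density to $U,V\in W_2^d(\mathbb R^d)$, since convergence in that space implies uniform convergence. Take $U=Tu$ and $V=Tv$. By Lemma 2.2, a term of the sum with $|\beta|=j$ is at most
$$C\|u\|_j\|v\|_{d-j}\le Ch^{-j}[u]_d\;h^{-(d-j)}[v]_d .\qquad∎$$

## 4. Main Theorem

With $K$ as in Lemma 3.1, put $\delta=Kd_nh^{-d}$.

**Theorem 4.1.** *Let Assumptions 1, 3 and 4 hold. Let $m$, the integer $p$, and $q$ satisfy (1.3), and let $g\in N_m^q$. If $0<\lambda\le1$ and $\delta\le1/2$, then $g_{n\lambda}$ exists, is unique, belongs to $W_2^p$, and satisfies*
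$$E\|g_{n\lambda}-g\|_p^2\le C\lambda^{-p/m}\Big\{\big(\lambda^{q/m}+d_n^2\lambda^{2-d/m}\big)\|g\|_{N_m^q}^2+\sigma^2n^{-1}\lambda^{-d/2m}\Big\}.$$

*Proof.* **Step 1: the noise.** Put $\xi_\nu=n^{-1}\sum_k\varepsilon_k\phi_\nu(t_k)$. Lemma 3.1, with $\mu$ the unit mass at $t$, gives $v(t)^2\le Kh^{-d}[v]_d^2$ for $v\in\Phi$. By (2.3),
$$\sum_\nu(1+\lambda\gamma_\nu)^{-d/m}\phi_\nu(t)^2\le Kh^{-d}\qquad\text{for all }t\in\Omega .$$
In particular $[\xi]_{-d}$ is finite. Since $E\xi_\nu^2=\sigma^2n^{-2}\sum_k\phi_\nu(t_k)^2$,
$$E[\xi]_{-d}^2\le K\sigma^2n^{-1}h^{-d}.\tag{4.1}$$

**Step 2: the normal equation.** By (2.2) and Lemma 3.1 with $\mu=F_n-F$, the quadratic form $\int u^2dF_n+\lambda|u|_m^2$ differs from $[u]_m^2$ by at most $\delta[u]_d^2\le\frac12[u]_m^2$. It therefore defines an equivalent Hilbert norm on $W_2^m$. By the Riesz theorem, $g_{n\lambda}$ exists, is unique, is linear in the data, and satisfies
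$$\int g_{n\lambda}v\,dF_n+\lambda(g_{n\lambda},v)_m=n^{-1}\sum_kz_kv(t_k)\qquad\text{for all }v\in W_2^m .$$
Write
$$g_{n\lambda}-g=b+r,\qquad\text{where}\quad b_\nu=-\frac{\lambda\gamma_\nu}{1+\lambda\gamma_\nu}\,g_\nu .$$
Here $b\in N_m^q$ is the bias of the continuous smoothing problem, and $r\in N_m^d$ because $m,q\ge d$. Taking $v=\phi_\nu$ and using (2.1), we get
$$(1+\lambda\gamma_\nu)\,r_\nu=\xi_\nu-\int(b+r)\phi_\nu\,d(F_n-F).\tag{4.2}$$
Take the norm $[\cdot]_{-d}$ of both sides. On the left this is $[r]_{2m-d}$. Hence, by (2.3) and Lemma 3.1,
$$[r]_{2m-d}\le[\xi]_{-d}+\delta[b]_d+\delta[r]_d<\infty .$$
Since $d\le 2m-d$ and $\delta\le1/2$, the last term can be absorbed:
$$[r]_{2m-d}\le2[\xi]_{-d}+2\delta[b]_d.\tag{4.3}$$

**Step 3: the bias.** For $0\le\theta\le1$,
$$|b_\nu|\le\Big(\frac{\lambda\gamma_\nu}{1+\lambda\gamma_\nu}\Big)^{\theta}|g_\nu| .$$
Use this first with $\theta=(q-p)/2m$, and then with $\theta=s/2m$, where $s=\min(q,2m)\ge d$. We obtain
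$$\|b\|_{N_m^p}^2\le\lambda^{(q-p)/m}\|g\|_{N_m^q}^2,\qquad [b]_d^2\le[b]_s^2\le\lambda^{s/m}\|g\|_{N_m^q}^2.\tag{4.4}$$

Since $p\le q$ and $p\le 2m-d$, Lemma 2.2 and (4.3) show that $g$, $b$ and $r$ lie in $W_2^p$, and that
$$\|g_{n\lambda}-g\|_p^2\le C\|b\|_{N_m^p}^2+Ch^{-2p}\big([\xi]_{-d}^2+\delta^2[b]_d^2\big).$$
Take expectations and insert (4.1) and (4.4). The theorem follows, because $\delta^2\lambda^{s/m}\le\lambda^{q/m}+\delta^2\lambda^2$ and $\delta^2\lambda^2=K^2d_n^2\lambda^{2-d/m}$. ∎

*Proof of Corollary 1.2.* By Assumption 2 there is an $n_0$ such that, for $n\ge n_0$ and all $\lambda\in[\lambda_n,\Lambda_n]$,
$$\lambda\le1,\qquad d_n\le\lambda^{5d/4m},\qquad \delta\le Kd_n\lambda_n^{-5d/4m}\le1/2 .$$
Theorem 4.1 then gives (1.1) as soon as $d_n^2\lambda^{2-d/m}=O(\lambda^{q/m})$, that is, $d_n=O(\lambda^{(q-2m+d)/2m})$. In case (i) this holds because $(q-2m+d)/2m\le5d/4m$. In case (ii) it follows from (1.4) and $\lambda\ge\lambda_n$. No constant depends on $\lambda$. ∎

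**Remark 4.2.** The proof uses only the upper and lower bounds on $f$, not its smoothness. For $q\le2m$ the term containing $d_n$ is dominated by the one before it. In that case the condition $d_n\lambda_n^{-5d/4m}\to0$ may be weakened to $d_n\lambda_n^{-d/2m}\to0$.

## 5. Very Smooth Functions

This section is not needed for the upper bounds. It shows that Corollary 1.2(ii) requires a condition beyond Assumption 2. The corresponding gap in [2] is in the last display of the proof of Lemma 5.4. There the continuous bias is bounded in $W_2^d$ by a multiple of $\lambda^{(q-d)/2m}$, an estimate which is available only for $q\le2m+d$.

To place the knots we use a theorem of Kiefer and Wolfowitz [9]. There are $A_1,A_2>0$, depending only on $d$, such that the empirical distribution function $\hat G$ of $n$ independent draws from any distribution $G$ on $\mathbb R^d$ satisfies
$$P\big(\sup|\hat G-G|>xn^{-1/2}\big)\le A_1e^{-A_2x^2}\qquad\text{for all }x>0 .$$
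Hence, if $G$ has a density on $\Omega$, some $n$ distinct points of $\Omega$ achieve $\sup|\hat G-G|\le A_3n^{-1/2}$, with $A_3$ depending only on $d$.

**Proposition 5.1.** *Let Assumptions 1, 3 and 4 hold. Suppose (1.3) holds with $p$ an integer and $q>2m+3d/2$, and fix $a$ with $3d/2<a<q-2m$. Let $g$ be one of the $\phi_\nu$ with eigenvalue $\gamma>0$, so that $g\in N_m^s$ for every $s\ge 0$. Put $\lambda=\lambda_n=\Lambda_n=n^{-2m/(2q+d)}$.*

*Then there are knots with $d_n=O(\lambda^{(a+d)/2m})$, so that Assumption 2 holds, for which*
$$\frac{E\|g_{n\lambda}-g\|_p^2}{\lambda^{(q-p)/m}+n^{-1}\lambda^{-(2p+d)/2m}}\longrightarrow\infty .$$

*Proof.* In this proof, constants may depend on anything except $n$. We have $h=n^{-1/(2q+d)}$, so the denominator equals $2h^{2(q-p)}$. Also $p\ge q-2m>a>d$.

**Step 1: the knots.** We add to $f$ a small ripple with wavelength of order $h$. Since $g$ is continuous and nonzero, there is a $\chi\in C_0^\infty(\Omega)$ with $I=\frac12\int g\chi^2dx\ne0$. Choose a multi-index $\alpha\ge\mathbf 1$ with $|\alpha|=p$, and set
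$$\psi(x)=\chi(x)\cos\frac{x_1+\dots+x_d}{h},\qquad v=h^pD^\alpha\psi .$$
For each $\beta$ we have $\sup|D^\beta\psi|=O(h^{-|\beta|})$. Hence $v$ is bounded, and $[v]_d\le[v]_m=O(1)$ by (2.2). Moreover,
$$v(x)=\chi(x)\cos\Big(\frac{x_1+\dots+x_d}{h}+\frac{p\pi}2\Big)+O(h)$$
uniformly, so $\int gv^2dx\to I$ by the Riemann–Lebesgue lemma.

The measure $v\,dx$ has total mass zero, and its distribution function is $h^pD^{\alpha-\mathbf 1}\psi=O(h^d)$. For large $n$, therefore, $f+h^av$ is a probability density on $\Omega$. Its distribution function $G_n$ satisfies $\sup|G_n-F|=O(h^{a+d})$. Choose the knots so that
$$\sup|F_n-G_n|\le A_3n^{-1/2}=A_3h^{q+d/2}=o(h^{a+d}).$$
Then $d_n=O(h^{a+d})$ and $\delta=O(h^a)$. Assumption 2 holds because $a+d>5d/2$.

**Step 2: the lower bound.** By linearity, $Eg_{n\lambda}$ is the spline computed from exact data. Since $E\|g_{n\lambda}-g\|_p^2\ge\|Eg_{n\lambda}-g\|_p^2$, we may take all $\varepsilon_k=0$.

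In the notation of Section 4, $b=-\rho g$ with $\rho=\lambda\gamma/(1+\lambda\gamma)\sim\gamma\lambda$. By (4.3), $[r]_d\le[r]_m=O(\lambda h^a)$. Multiply (4.2) by $v_\nu$ and sum. The expansion of $v$ converges in $W_2^m$, hence uniformly, and (2.2) gives
$$\int rv\,dF+\lambda(r,v)_m=\rho h^a\!\int gv^2dx+\rho\!\int gv\,d(F_n-G_n)-\int rv\,d(F_n-F).\tag{5.1}$$
By Lemma 3.1, the last two terms are $o(\lambda h^a)$ and $O(\lambda h^{2a})$ respectively. The right side is thus $(\gamma I+o(1))\lambda h^a$.

Since $\psi$ has compact support in $\Omega$, integration by parts turns the left side of (5.1) into
$$(-h)^p\int_\Omega\big\{\psi\,D^\alpha(fr)+\lambda(L\psi)\,D^\alpha r\big\}\,dx,$$
with $L$ as in Remark 2.1. Both $\psi$ and $\lambda L\psi$ are bounded uniformly in $n$, so this is at most $Ch^p\|r\|_p$ in absolute value. Hence $\|r\|_p\ge c\lambda h^{a-p}$ for some $c>0$ and all large $n$.

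Finally, $\|b\|_p=O(\lambda)=o(\lambda h^{a-p})$, because $a<p$. So for large $n$,
$$\|b+r\|_p^2\ge\tfrac14c^2h^{2(2m+a-p)} .$$
As $2m+a<q$, the ratio of this to $2h^{2(q-p)}$ tends to infinity. ∎

**Remarks 5.2.** (i) Since $a$ may be arbitrarily close to $q-2m$, the exponent in (1.4) cannot be lowered.

(ii) The failure already occurs for cubic smoothing splines on $(0,1)$ with $f\equiv1$, where the conventions in Remark 2.1 all agree. The values $d=1$, $m=2$, $p=2$, $q=6$ satisfy (1.2), and with $\lambda=n^{-4/13}$ the bound (1.1) would be $O(n^{-16/26})$. The knots constructed above with $a=7/4$ give a mean squared error of at least $cn^{-15/26}$ in $W_2^2$.
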